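# LeJEPA Has No Spurious Local Minima: Second-Order Stationarity Certifies Alignment and Gaussianity

Claude

*Autonomous unpublished manuscript*

## Abstract

Can gradient descent on a Gaussian regularizer get stuck? We study the LeJEPA objective, an invariance term plus the sliced characteristic-function test SIGReg, which is nonconvex in the embeddings. In every dimension $d\ge8$ and for every alignment weight, we prove that its population version has no spurious local minima. In any content–style model with non-atomic content, an unconstrained encoder with zero gradient and nonnegative Hessian has exactly Gaussian embeddings, and it ignores style if the alignment weight is positive. For a batch of $N$ pairs, every second-order stationary point has loss at most $CN^{-1/3}$, where $C$ is an absolute constant and no bound on the embeddings is assumed. With a confining penalty that is inactive at the output, perturbed gradient descent on the embeddings reaches this loss in polynomially many steps from any initialization, including total collapse. For shared Gaussianization we obtain the bound $C/N$ in every dimension $d\ge3$. The proofs test the Hessian against diffusions that preserve the Gaussian. The Ornstein–Uhlenbeck diffusion has the wrong sign at low frequencies. A faster diffusion corrects this at a logarithmic cost, which an uncertainty inequality for stationary laws then absorbs.

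## 1 Introduction

Joint-embedding methods make two views of an input agree and use a second term to prevent collapse. In contrastive learning that term rewards uniformity on the sphere (Wang and Isola, 2020). In LeJEPA it is SIGReg, a test of the embedding law against $\mathcal N(0,I_d)$ (Balestriero and LeCun, 2025). Much of the theory of such tests starts from the assumption that the test has been passed. Klindt et al. (2026) prove identifiability for encoders with Gaussian output. Zhao et al. (2026) show that a small shared Gaussianization (SG) loss implies a small InfoNCE excess.

Gradient methods guarantee much less: a point with zero gradient and no direction of negative curvature. Gaussian tests are nonconvex in the embeddings, and collapse to the origin is a stationary point of LeJEPA. Zhao et al. observe that LeJEPA encoders can keep per-view style, and that InfoNCE training reaches a lower SG loss than SG training does. They leave the cause of this optimization gap open.

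We ask whether these losses have bad local minima, and show that they do not. Our contributions are the following.

- **Population guarantees** (Section 4). For $d\ge8$, every second-order stationary encoder in a content–style model has zero LeJEPA loss (Theorem 1). Any positive alignment weight therefore removes style.
- **Finite batches** (Section 5). Every second-order stationary batch of $N$ pairs has loss at most $CN^{-1/3}$, uniformly in the dimension and the alignment weight (Theorem 2). Gradient descent on a confined version of the loss reaches this level from almost every initialization, and its perturbed variant does so in polynomial time (Corollary 1).
- **Shared Gaussianization** (Section 6). For SG, with or without an alignment price, every second-order stationary batch has loss at most $C/N$ (Theorem 3).

## 2 Related Work

**Gaussian regularizers.** SIGReg is a squared maximum mean discrepancy (MMD) with a smooth kernel (Zimmermann et al., 2025). Klindt et al. (2026) and Zhao et al. (2026) describe optimal and nearly optimal embeddings. Zhao et al. also give a local stability criterion along a single nuisance channel with a fixed shared code. Das and Chaudhari (2026) report that trained LeJEPA features are not isotropic. We allow all perturbations of the embeddings and treat all second-order stationary points.

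**Minimizing an MMD by moving particles.** The guarantees of Arbel et al. (2019) and Chen et al. (2025) use conditions on the trajectory or injected noise. On the torus, Chizat et al. (2026) prove global convergence for the Coulomb kernel and local convergence for smoother Riesz kernels. For energy kernels, Rosenzweig et al. (2026) prove that particle flows approach the critical set, which can contain saddles.

Two results are closest to ours. Lin and Rigollet (2026) prove global convergence of the mean-field flow to the *uniform* law on a closed manifold, for kernels that commute with the Laplacian. Logarajah et al. (2026) obtain benign landscapes for particles with *trainable weights* and atomic or compactly supported targets. Embeddings have fixed equal weights, and the Gaussian is non-uniform with unbounded support, so neither result covers SIGReg. Our theorems also include the coupling between views.

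**Techniques.** Splitting mass to obtain a pointwise second-order condition is standard for interaction energies (Balagué et al., 2013). Testing a minimizer against an auxiliary diffusion is the flow interchange idea of Matthes et al. (2009). Our rotation test is a static form of the spectral identity of Lin and Rigollet. Our Ornstein–Uhlenbeck test corresponds to the relative entropy that Cozzi and Santambrogio (2025) use for the sliced-Wasserstein flow. The confining penalty follows Ge et al. (2016). The main new steps are Proposition 1 and Lemma 4.

## 3 The LeJEPA Objective

Let $\gamma=\mathcal N(0,I_d)$. Let $\omega=ta$, where $a$ is uniform on $\mathbb S^{d-1}$ and $t\sim\mathcal N(0,1)$ is independent of $a$. For a law $\rho$ on $\mathbb R^d$, SIGReg is

$$S(\rho)=\mathbb E|\delta(\omega)|^2,\qquad \delta(\omega)=\int e^{i\omega\cdot x}\,d(\rho-\gamma)(x).$$

It vanishes only at $\gamma$. It is the squared MMD for the kernel $k(x)=\mathbb E e^{i\omega\cdot x}$, and its *potential* is

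$$V=k*(\rho-\gamma),\qquad V(x)=\operatorname{Re}\mathbb E\big[\overline{\delta(\omega)}e^{i\omega\cdot x}\big].$$

Let $(X_1,X_2)$ be the embeddings of two views, with marginals $\rho_v$, discrepancies $\delta_v$ and potentials $V_v$. Write $Y=X_1-X_2$, and write $\operatorname{av}_v$ for the average over $v\in\{1,2\}$. The objective is

$$\mathcal L_\alpha=S+\alpha I,\qquad S=\operatorname{av}_vS(\rho_v),\qquad I=\frac{\mathbb E|Y|^2}{4d},\qquad \alpha\ge0.$$

LeJEPA with SIGReg weight $\lambda$ corresponds to $\alpha=(1-\lambda)/\lambda$. Multiplying SIGReg by the batch size only changes $\alpha$. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

**Population model.** A *content* $z$ has a non-atomic law on a standard Borel space. Given $z$, two views $\xi_1,\xi_2$ are independent and identically distributed, and each view determines $z$. Content–style models with an injective mixing map and independently drawn styles have this form (von Kügelgen et al., 2021; Zhao et al., 2026).

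An encoder is any square-integrable map $f$ into $\mathbb R^d$, and $X_v=f(\xi_v)$. It is *second-order stationary* if, for every bounded measurable $p$, the function $\varepsilon\mapsto\mathcal L_\alpha(f+\varepsilon p)$ has zero first derivative and nonnegative second derivative at $0$. Every local minimizer in the uniform norm has this property.

**Batch model.** Here $(X_1,X_2)$ is uniform over $N$ pairs $(x_{i1},x_{i2})$, so $S$ is the plug-in statistic and $\mathcal L_\alpha$ is a smooth function on $\mathbb R^{2Nd}$. A batch is *second-order stationary* if the gradient vanishes and the Hessian is positive semidefinite.

Although $S$ is convex along mixtures of laws, this does not settle either model. Mixing moves a little mass over a long distance, which a small gradient step cannot do.

## 4 Population Guarantees for LeJEPA

The three lemmas below hold in both models. Proofs omitted from the main text are in Appendix A.

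### 4.1 Diffusions as Second-Order Tests

A *test* is an operator $\mathcal G=\sum_j\sigma_j^\top\nabla^2(\cdot)\,\sigma_j+b\cdot\nabla$, with finitely many Lipschitz vector fields $\sigma_j$ and a continuous field $b$, such that for some $\theta\ge0$ and all $x,y$,

$$\sum_j|\sigma_j(x)-\sigma_j(y)|^2+(b(x)-b(y))\cdot(x-y)\le-\theta|x-y|^2. \tag{1}$$

This says that two views driven by the same noise do not separate in mean square. Put $\tau=\sum_j|\sigma_j|^2$.

**Lemma 1 (Test inequality).** *At a second-order stationary encoder, $\int\mathcal GV\,d\rho\ge\theta\alpha I$, provided $b\cdot\nabla V$ is $\rho$-integrable. At a second-order stationary batch, every pair $i$ satisfies*

$$\operatorname{av}_v\Big[\mathcal GV_v(x_{iv})+\frac{\tau(x_{iv})}{Nd}\Big]\ge\frac{\theta\alpha}{4d}|x_{i1}-x_{i2}|^2 .$$

We use three tests, each of which leaves $\gamma$ invariant:

$$\begin{aligned}
\Delta_{\mathbb S}&=\textstyle\sum_{j<l}(x_j\partial_l-x_l\partial_j)^2, &\theta&=0, &\tau&=(d-1)|x|^2,\\
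\mathcal A&=\Delta-x\cdot\nabla, &\theta&=1, &\tau&=d,\\
\mathcal B&=(d+2+|x|^2)\Delta-(d+|x|^2)\,x\cdot\nabla,\quad &\theta&=0,\quad &\tau&=d(d+2+|x|^2).
\end{aligned}$$

For $\Delta_{\mathbb S}$, the fields are the infinitesimal rotations and $b=-(d-1)x$. For $\mathcal A$, they are the basis vectors $e_j$. For $\mathcal B$, they are $(d+2+|x|^2)^{1/2}e_j$. In the last case (1) holds because each field is $1$-Lipschitz and $x\mapsto|x|^2x$ is monotone.

Let $\bar\rho_v$ be the average of $\rho_v$ over rotations and let $\bar S=\operatorname{av}_vS(\bar\rho_v)$. Averaging $\delta_v(ta)$ over $a$ is an orthogonal projection, so $S=\bar S+S^\perp$, where $S^\perp$ is the mean squared MMD between $\rho_v$ and $\bar\rho_v$.

**Lemma 2 (Rotation invariance).** *A second-order stationary encoder has $S^\perp=0$. A second-order stationary batch has $S^\perp\le\operatorname{av}_v\mathbb E|X_v|^2/(Nd)$.*

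The alignment term can balance a nonzero SIGReg gradient. The next lemma bounds the size of that gradient, $D=\operatorname{av}_v\int|\nabla V_v|^2d\rho_v$.

**Lemma 3 (Alignment dichotomy).** *At a stationary point of either model, $I=0$ or $\alpha\le9\sqrt S$. In both cases $D\le\frac9d\sqrt S\,\alpha I$.*

### 4.2 Rigidity of Rotation-Invariant Laws

For a rotation-invariant law, $\delta$ is a real even function of $t$, and

$$\int\mathcal AV\,d\rho=\tfrac12\,\mathbb E\big[(1-3t^2)\delta(t)^2\big].$$

The Ornstein–Uhlenbeck test therefore finds a descent direction only when the error lies mainly at high frequencies.

The failure at low frequencies does occur. Put mass $m<2^{-3/2}$ at the origin and spread the rest uniformly over a sphere of radius $R$. As $R\to\infty$, the gradient and Hessian of $V$ vanish on the sphere, while $\nabla^2V(0)\to(2^{-3/2}-m)I_d/d$ is positive definite. These laws approach a spurious minimum at infinity. The test $\mathcal B$, whose coefficients grow with $|x|$, is designed to exclude them.

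**Proposition 1 (Radial rigidity).** *Let $d\ge8$, and let $\rho_1,\rho_2$ be rotation-invariant laws with finite second moments. Write $Q_{\mathcal G}=\operatorname{av}_v\int\mathcal GV_v\,d\rho_v$. If*

$$Q_{\mathcal A}\ge-\frac S{100},\qquad Q_{\mathcal B}\ge-\frac{dS}{100},\qquad D\le4S^{3/2},$$

*then $\rho_1=\rho_2=\gamma$.*

*Proof sketch.* Suppose $S>0$. Put $\Lambda=6+\log(1/S)$ and $P=\operatorname{av}_v\mathbb E\,\delta_v'(t)^2$. The ratio $P/S$ measures the squared distance from the origin at which the one-dimensional projections differ from the Gaussian. An exact formula for $Q_{\mathcal B}$ bounds this ratio by a small multiple of $\Lambda/d$.

In the other direction, $|\nabla V_v|^2$ has a very small integral against $\rho_v$, and hence against $\gamma$. The projected error is then nearly constant up to distance $\sqrt\Lambda/2$, which forces $P/S$ to be of order $\Lambda$ at least. For $d\ge8$ the two bounds contradict each other.

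### 4.3 No Spurious Local Minima

**Theorem 1 (Population landscape).** *Let $d\ge8$ and $\alpha\ge0$. An encoder is second-order stationary if and only if $\mathcal L_\alpha=0$. Its embeddings then have law $\mathcal N(0,I_d)$. If $\alpha>0$, they are almost surely a function of the content alone.*

*Proof.* A zero of $\mathcal L_\alpha$ is a global minimizer. Conversely, let the encoder be second-order stationary. By Lemma 2, its law is rotation invariant. Lemma 5(iii) in the appendix then shows that Lemma 1 applies to $\mathcal B$, so $Q_{\mathcal B}\ge0$.

Lemma 1 also gives $0\le\alpha I\le Q_{\mathcal A}\le S/2$. Lemma 3 then gives $D\le S^{3/2}$. By Proposition 1, $S=0$, and hence $\alpha I=0$. Finally, conditionally independent embeddings that agree almost surely are conditionally constant. $\square$

Taking $\xi_v=z$ gives the statement for SIGReg alone. Using more than two conditionally independent views only rescales $I$.

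Zhao et al. (2026) show that, for a fixed code, adding style lowers the loss when the alignment weight is below the gain of the channel. Theorem 1 shows that no such threshold remains once the code may also move.

## 5 Finite Batches

### 5.1 Confinement

In a batch, Lemma 2 is useful only with a bound on the second moment. Second-order stationarity supplies one.

**Lemma 4 (Confinement).** *Let $d\ge8$. Every second-order stationary batch has $\mathbb E|X_v|^2\le1344\,d$ for $v=1,2$. This remains true if $\sum_{i,v}w(x_{iv})$ is added to the loss, for any $C^2$ function $w$ that is a nondecreasing function of $|x|$.*

*Proof sketch.* The kernel decays like $1/|x|$. If the second moment is large, the outermost embedding can lower the loss by moving inward or sideways, either alone or together with its partner.

### 5.2 A Dimension-Free Bound

**Theorem 2 (Batch landscape).** *There is an absolute constant $C$ such that, for all $d\ge8$, $N\ge1$ and $\alpha\ge0$, every second-order stationary batch satisfies*

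$$\mathcal L_\alpha\le CN^{-1/3}.$$

*If $\alpha>CN^{-1/6}$, then $x_{i1}=x_{i2}$ for every $i$.*

With $\alpha=0$ and two copies of the same points, the theorem applies to SIGReg alone. Every second-order stationary configuration of $N$ equally weighted particles is within squared MMD $CN^{-1/3}$ of the Gaussian.

The theorem also applies to a smoothly parametrized encoder at any parameter where the Jacobian of the $2N$ embeddings is surjective. By the chain rule, second-order stationarity in the parameters then implies it in the embeddings. A linear last layer with $2N$ linearly independent inputs is enough.

### 5.3 Gradient Descent

To keep the iterates bounded, define

$$G=\mathcal L_\alpha+\sum_{i,v}w(x_{iv}),\qquad w(x)=|x|^2\Big(1-\frac{R_0^2}{|x|^2}\Big)_+^3,\qquad R_0^2=1400\,Nd.$$

The gradient and Hessian of $G$ are Lipschitz, with constants polynomial in $N$, $d$ and $\alpha$. Let $\ell$ be a Lipschitz constant of $\nabla G$.

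**Corollary 1 (Global convergence).** *Let $d\ge8$ and $\alpha\ge0$.*

1. *For every step size in $(0,1/\ell)$ and almost every initialization, gradient descent on $G$ converges to a batch with $\mathcal L_\alpha\le CN^{-1/3}$.*
2. *From any initialization $x^0$, perturbed gradient descent on $G$ (Jin et al., 2017) returns such a batch with probability at least $1-\eta$. The number of steps is polynomial in $N$, $d$, $\alpha$, $G(x^0)$ and $\log(1/\eta)$.*

*In both cases the penalty vanishes at the final batch.*

## 6 Shared Gaussianization

SG acts on pairs $x_{i1},x_{i2}\in\mathbb S^{d-1}$ through their centroids $c_i=\frac12(x_{i1}+x_{i2})$ (Zhao et al., 2026). Let $\mathcal J$ be the SIGReg loss of the law of $Rc_i$, where $i$ is uniform and $R\sim\chi_d$ is independent of $i$. With an alignment price $\alpha\ge0$, the objective is

$$\mathcal J_\alpha=\mathcal J+\alpha\mathcal I,\qquad \mathcal I=\frac1N\sum_i(1-|c_i|^2).$$

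**Theorem 3 (SG landscape).** *For $d\ge3$ and $\alpha\ge0$, every second-order stationary point of $\mathcal J_\alpha$ on $(\mathbb S^{d-1})^{2N}$ has $\mathcal J_\alpha\le C/N$.*

The proof is shorter than for LeJEPA. A centroid can only be too short, so the radial error has a fixed sign.

## 7 Discussion

For LeJEPA, a local condition that gradient methods can reach implies a global statement about the embedding law. In the population model it gives exact Gaussianity and invariance. In a batch it gives both up to an error that does not grow with the dimension.

This narrows the possible explanations of the experiments of Zhao et al. (2026), which use $d=8$. An encoder that keeps style is never a second-order stationary point of population LeJEPA over all encoders. An SG gap that persists as $N$ grows cannot come from a local minimum in the embeddings of the batch. Architecture, training time and the estimation of the loss remain possible causes.

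**Limitations and next steps.** We integrate exactly over directions and frequencies, whereas implementations sample directions and use a quadrature rule. The results concern unconstrained embeddings. The population model assumes that each view determines the content, and zero loss does not imply that all of the content is kept. The restriction $d\ge8$ comes from our constants, and we do not expect the exponent $1/3$ to be optimal. The constant $C$ is large, so Theorem 2 is not numerically useful for small batches. We do not prove convergence of the noiseless mean-field flow.

# Appendix A: Proofs

## A.1 Kernel estimates

The kernel is radial, with $k(r)=\mathbb Ee^{-r^2a_1^2/2}$. Put $h(r)=-k'(r)/r=\mathbb E[a_1^2e^{-r^2a_1^2/2}]$ and

$$c_d=\frac{\sqrt2\,\Gamma(d/2)}{\Gamma((d-1)/2)}.$$

For $d\ge8$ we have $1\le c_d\le\sqrt d$. Integrating over $t$ gives $(k*\gamma)(x)=2^{-1/2}k(|x|/\sqrt2)$.

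**Lemma 5.** *Let $d\ge8$.*

*(i) If two laws $\nu,\nu'$ are at MMD distance $s$, then $W=k*(\nu-\nu')$ satisfies $|\nabla W|\le s/\sqrt d$ and $\|\nabla^2W\|\le3s/d$. Always $s\le2$.*

*(ii) $0\le-rh'(r)\le3h(r)$ and $c_d\big(1-\frac{3d}{2r^2}\big)\le r^3h(r)\le c_d$.*

*(iii) If $\rho$ is rotation invariant and $\int|x|^2d\rho\le Kd$ with $K\ge1$, then each of the two terms of $\mathcal BV$ is bounded by $C\sqrt K\,d$ on $\mathbb R^d$.*

*Proof.* (i) Use Cauchy–Schwarz with $\mathbb E(\omega\cdot e)^2=1/d$ and $\mathbb E(\omega\cdot e)^4=9/(d(d+2))$ for a unit vector $e$.

(ii) The density of $a_1$ is $c_d(2\pi)^{-1/2}(1-y^2)_+^{(d-3)/2}$. Substituting $t=ry$ gives

$$r^3h(r)=c_d\,\mathbb E\big[t^2(1-t^2/r^2)_+^{(d-3)/2}\big].$$

This is nondecreasing in $r$ and at most $c_d$, while $h$ is nonincreasing. Bernoulli's inequality and $\mathbb Et^4=3$ give the lower bound.

(iii) For $|x|^2\le d$, use (i). For $|x|^2>d$, note that the eigenvalues of $\nabla^2k$ are $-h$ and $-h-rh'$, so $\|\nabla^2k(x)\|\le2\sqrt d\,|x|^{-3}$. The function $|x|^{-3}$ is superharmonic for $d\ge5$, so its average over any sphere centered at $x$ is at most $|x|^{-3}$. This gives $|\Delta V(x)|\le4d^{3/2}|x|^{-3}$.

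Apply the same averaging to

$$|\nabla k(x-y)-\nabla k(x)|\le|y|\int_0^1\|\nabla^2k(x-sy)\|\,ds,$$

under $\rho$ and under $\gamma$. The result is $|\nabla V(x)|\le2(\sqrt K+1)\,d\,|x|^{-3}$. Both claims follow. $\square$

## A.2 Proofs of Lemmas 1–3

Put $\kappa=\alpha/(2d)$.

*Proof of Lemma 1 for a batch.* Differentiating in $x_{i1}$ and $x_{i2}$ gives

$$\nabla V_1(X_1)=-\kappa Y,\qquad\nabla V_2(X_2)=\kappa Y. \tag{2}$$

The potential $V_v$ includes the field of $x_{iv}$ itself, but the self-interaction in the loss is constant. Since $\nabla^2k(0)=-I_d/d$, the Hessian in pair $i$ gives, for all vectors $p_1,p_2$,

$$\operatorname{av}_v\Big[p_v^\top\nabla^2V_v(x_{iv})p_v+\frac{|p_v|^2}{Nd}\Big]+\frac\kappa2|p_1-p_2|^2\ge0.$$

Sum this over $p_v=\sigma_j(x_{iv})$. Then add the following consequence of (2):

$$\operatorname{av}_v\,b(x_{iv})\cdot\nabla V_v(x_{iv})+\frac\kappa2\big(b(x_{i1})-b(x_{i2})\big)\cdot(x_{i1}-x_{i2})=0.$$

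Inequality (1) gives the claim. $\square$

*Proof of Lemma 1 for an encoder.* Let $p_v=p(\xi_v)$ and $\bar X=\mathbb E[X_1\mid z]$. Half the first variation is

$$\mathbb E\nabla V(X_1)\cdot p_1+\frac\kappa2\mathbb EY\cdot(p_1-p_2)=\mathbb E\big[\nabla V(X_1)+\kappa(X_1-\bar X)\big]\cdot p_1 .$$

Since $\xi_1$ determines $z$, stationarity gives

$$\nabla V(X_v)=-\kappa(X_v-\bar X)\quad\text{almost surely}. \tag{3}$$

Half the second variation is

$$\mathbb E\,p_1^\top\nabla^2V(X_1)p_1+\frac\kappa2\mathbb E|p_1-p_2|^2+\mathbb E_\omega\big|\mathbb E[(\omega\cdot p_1)e^{i\omega\cdot X_1}]\big|^2 .$$

Because $z$ is non-atomic, there is an orthonormal sequence of functions $\eta_n(z)\in\{\pm1\}$. Replacing $p$ by $\eta_np$ leaves the first two terms unchanged. The third tends to zero, by Bessel's inequality and dominated convergence. The first two terms therefore have a nonnegative sum. Since $\nabla^2V$ is bounded, this extends to square-integrable $p$, and we take $p=\sigma_j\circ f$.

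If $\kappa>0$, then (3) shows that $X_1$ is bounded conditionally on $z$, and

$$\mathbb E[b(X_1)\cdot\nabla V(X_1)\mid z]=-\frac\kappa2\,\mathbb E[(b(X_1)-b(X_2))\cdot Y\mid z].$$

If $\kappa=0$, the left side vanishes by (3). Integrate over $z$, add the second-order inequalities, and apply (1). $\square$

*Proof of Lemma 2.* The operator $\Delta_{\mathbb S}$ acts on $e^{i\omega\cdot x}$ in the same way in $x$ as in $\omega$, and it annihilates radial functions. The Poincaré inequality on $\mathbb S^{d-1}$, applied in $a$ for each $t$, gives

$$\operatorname{av}_v\int\Delta_{\mathbb S}V_v\,d\rho_v=\operatorname{av}_v\operatorname{Re}\mathbb E\big[\overline{\delta_v}\,\Delta_{\mathbb S}\delta_v\big]\le-(d-1)S^\perp. \tag{4}$$

Now apply Lemma 1 with $\mathcal G=\Delta_{\mathbb S}$. $\square$

*Proof of Lemma 3.* By Lemma 5(i), whose proof holds in every dimension, $\|\nabla^2V_v\|\le\mu:=3\sqrt{2S}/d$. Taylor's formula gives

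$$\begin{aligned}
0\le\mathbb E|\delta_1-\delta_2|^2&=\mathbb E[V_1(X_1)-V_1(X_2)]+\mathbb E[V_2(X_2)-V_2(X_1)]\\
&\le\mathbb E\big(\nabla V_1(X_1)-\nabla V_2(X_2)\big)\cdot Y+\mu\,\mathbb E|Y|^2 .
\end{aligned}\tag{5}$$

The first term on the last line equals $-2\kappa\mathbb E|Y|^2$ under (2) and $-\kappa\mathbb E|Y|^2$ under (3). So either $I=0$, or $\kappa\le\mu$ and hence $\alpha\le9\sqrt S$. Both (2) and (3) give $D\le\kappa^2\mathbb E|Y|^2=\alpha^2I/d$, which proves the last claim. $\square$

## A.3 Proof of Proposition 1 (radial rigidity)

Write $\langle\cdot\rangle$ for the average over $v$ and $t\sim\mathcal N(0,1)$, and suppress $v$. Thus $S=\langle\delta^2\rangle$. Define

$$S_2=\langle t^2\delta^2\rangle,\quad S_4=\langle t^4\delta^2\rangle,\quad H=\langle\delta^2/t^2\rangle,\quad P=\langle\delta'^2\rangle,\quad P_2=\langle t^2\delta'^2\rangle.$$

These are finite because $|\delta|\le2$, $\delta'$ is bounded and $\delta=O(t^2)$. We use Gaussian integration by parts in the form $\langle qu'\rangle=\langle(tq-q')u\rangle$.

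**Step 1: two identities.** We claim that

$$Q_{\mathcal A}=\tfrac12(S-3S_2), \tag{6}$$

$$Q_{\mathcal B}=S_4-\big(d-\tfrac52\big)P-\tfrac52P_2-\tfrac{d-1}2H-(d-4)S-\tfrac{d+17}2S_2 . \tag{7}$$

It suffices to treat compactly supported laws. Indeed, condition each $\rho_v$ on $|x|\le n$ and let $n\to\infty$. Every term converges by dominated convergence, using Lemma 5(iii) for $Q_{\mathcal B}$.

Both operators preserve $\gamma$, so we may integrate against $\rho-\gamma$ in place of $\rho$. Write $\mathcal B=(d+2)\mathcal A+\mathcal C$, where $\mathcal C=|x|^2\Delta+(2-|x|^2)x\cdot\nabla$. Let $\mathsf L\delta=\delta''+(d-1)\delta'/t$. Multiplication by $|x|^2$ corresponds to $-\mathsf L$, and multiplication by $i\omega\cdot x$ corresponds to $t\partial_t$. Hence

$$Q_{\mathcal A}=\langle\delta(-t^2\delta-t\delta')\rangle,$$

which is (6). Likewise,

$$\begin{aligned}
Q_{\mathcal C}&=\big\langle\delta\,[t^2\mathsf L\delta+2t\delta'+t(\mathsf L\delta)']\big\rangle\\
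&=\big\langle[(2t^2-1)\delta-t\delta']\,\mathsf L\delta+2t\delta\delta'\big\rangle .
\end{aligned}$$

Further integrations by parts give

$$\begin{aligned}
\langle(2t^2-1)\delta\delta''\rangle&=S_4-\tfrac{11}2S_2+\tfrac52S-2P_2+P,\\
\langle(2t-1/t)\delta\delta'\rangle&=S_2-\tfrac32S-\tfrac12H,\\
\langle t\delta'\,\mathsf L\delta\rangle&=\tfrac12(P_2-P)+(d-1)P,\\
\langle2t\delta\delta'\rangle&=S_2-S .
\end{aligned}$$

Combine these four lines with coefficients $1,\ d-1,\ -1,\ 1$, and add $(d+2)Q_{\mathcal A}$. This gives (7).

**Step 2: an upper bound on $P$.** Suppose that $S>0$, and put $\Lambda=6+\log(1/S)$. By (6) and Cauchy–Schwarz,

$$S_2\le0.34\,S,\qquad H\ge S^2/S_2\ge2.94\,S.$$

Expanding $\langle t^2(\delta'-t\delta/2)^2\rangle\ge0$ gives $P_2\ge\frac14S_4-\frac32S_2$. Substitute into (7) and drop the remaining negative multiple of $S_2$. The hypothesis on $Q_{\mathcal B}$ yields

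$$\tfrac38S_4\ \ge\ \big(d-\tfrac52\big)P+(2.46\,d-5.47)S\ \ge\ \big(d-\tfrac52\big)(P+2.4\,S).$$

Jensen's inequality with the weight $t^2\delta^2/S_2$ gives

$$\exp\Big(\frac{4S_4}{9S_2}\Big)\le\frac{4\,\mathbb E[t^2e^{4t^2/9}]}{S_2}=\frac{108}{S_2}.$$

The function $y\log(108/y)$ increases on $(0,39)$, and $S\le4$. Therefore $S_4\le\frac94(0.34\,S)\log(318/S)\le0.765\,\Lambda S$, and

$$\big(d-\tfrac52\big)(P+2.4\,S)\le0.29\,\Lambda S. \tag{8}$$

Expanding $\langle(\delta'+(4t-1/t)\delta)^2\rangle\ge0$ gives $P\ge13S-20S_2\ge6.2\,S$. Since $d\ge8$, inequality (8) now implies

$$\Lambda\ge20d\ge160,\qquad P+2.4\,S\le0.053\,\Lambda S. \tag{9}$$

**Step 3: the gradient is small under $\gamma$.** For each $v$ and $s\ge0$, since $\delta_v(0)=0$,

$$\delta_v(s)^2e^{-s^2/2}\le\int_0^\infty2|\delta_v\delta_v'|e^{-t^2/2}dt\le2\sqrt{2\pi SP}\le A:=1.2\sqrt\Lambda\,S .$$

Together with $|\delta_v|\le2$, this gives $\delta_v(s)^2\le2\sqrt A\,e^{s^2/4}$.

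Let $\tilde\omega=\tilde t\tilde a$ be an independent copy of $\omega$, and put $\zeta=a\cdot\tilde a$. Integrating over $t$ and $\tilde t$, and using $\mathbb E(1-\zeta^2)^{-1}=\frac{d-2}{d-3}\le\frac65$, we get

$$\mathbb Ee^{|\omega-\tilde\omega|^2/4}=2\,\mathbb E(1-\zeta^2)^{-1/2}\le2.2 .$$

Hence $\mathbb E\,\delta_v(|\omega-\tilde\omega|)^2\le4.4\sqrt A$. The Fourier formula for $V_v$ gives

$$\int|\nabla V_v|^2d(\rho_v-\gamma)=\mathbb E\big[t\tilde t\,\zeta\,\delta_v(t)\,\delta_v(\tilde t)\,\delta_v(|\omega-\tilde\omega|)\big].$$

By Cauchy–Schwarz, the average over $v$ of its absolute value is at most $2.1\,S_2A^{1/4}\le0.75\,\Lambda^{1/8}S^{5/4}$. Also $D\le4S^{3/2}\le0.25\,S^{5/4}$, because $\Lambda\ge160$. Thus

$$D_\gamma:=\operatorname{av}_v\int|\nabla V_v|^2d\gamma\le\Lambda^{1/8}S^{5/4}. \tag{10}$$

**Step 4: transfer to one dimension.** For $y\in\mathbb R$ and $m\ge1$, define

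$$F_v(y)=\mathbb E\big[\delta_v(t)e^{-t^2/8}e^{ity}\big],\qquad\beta_m=\frac{\operatorname{av}_v\big(\mathbb E[t^{2m}e^{-t^2/2}\delta_v(t)]\big)^2}{(2m)!}.$$

The functions $F_v$ are real. Let $\operatorname{Var}$ denote variance under $\mathcal N(0,\frac34)$. Gaussian integration gives

$$\begin{aligned}
D_\gamma&=\operatorname{av}_v\mathbb E\big[\delta_v(t)\delta_v(\tilde t)e^{-(t^2+\tilde t^2)/2}\,\zeta t\tilde t\,e^{\zeta t\tilde t}\big]=\sum_{m\ge1}2m\,\mathbb E\zeta^{2m}\,\beta_m,\\
\operatorname{av}_v\operatorname{Var}F_v&=\operatorname{av}_v\mathbb E\big[\delta_v(t)\delta_v(\tilde t)e^{-(t^2+\tilde t^2)/2}(e^{3t\tilde t/4}-1)\big]=\sum_{m\ge1}\big(\tfrac9{16}\big)^m\beta_m .
\end{aligned}$$

In rising factorials, $\mathbb E\zeta^{2m}=(\frac12)_m/(\frac d2)_m$, and $2m(\frac12)_m\ge m!$. The binomial series gives $(\frac d2)_m(\frac9{16})^m/m!\le(\frac{16}7)^{d/2}$. Comparing the two sums term by term and using $d\le\Lambda/20$,

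$$\operatorname{av}_v\operatorname{Var}F_v\le\big(\tfrac{16}7\big)^{d/2}D_\gamma\le e^{0.021\Lambda}D_\gamma. \tag{11}$$

**Step 5: the contradiction.** Write $\|F\|^2=(2\pi)^{-1/2}\operatorname{av}_v\int F_v^2\,dy$. The function $F_v$ is the unitary Fourier transform of $\delta_ve^{-5t^2/8}$. Plancherel's theorem and Jensen's inequality give

$$\|F\|^2=\langle\delta^2e^{-3t^2/4}\rangle\ge Se^{-3S_2/(4S)}\ge0.77\,S.$$

Plancherel's theorem and (9) give

$$\|yF\|^2=\big\langle\big[\delta'^2+(\tfrac54-\tfrac{25}{16}t^2)\delta^2\big]e^{-3t^2/4}\big\rangle\le P+\tfrac54S\le0.053\,\Lambda S. \tag{12}$$

Put $R=\sqrt\Lambda/2$. Let $\tilde F_v$ equal the Lebesgue mean of $F_v$ over $[-R,R]$ on that interval, and equal $F_v$ elsewhere. On $[-R,R]$, the density of $\mathcal N(0,\frac34)$ is at least $(2\pi)^{-1/2}e^{-\Lambda/6}$. By (10), (11) and $S^{1/4}=e^{3/2-\Lambda/4}$,

$$\|F-\tilde F\|^2\le e^{\Lambda/6}\operatorname{av}_v\operatorname{Var}F_v\le e^{3/2}\Lambda^{1/8}e^{-0.062\Lambda}S\le(0.03)^2S.$$

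The last step uses $\Lambda\ge160$. By orthogonality, $\|\tilde F\|^2\ge0.769\,S$. Since $\tilde F_v$ is constant on $[-R,R]$,

$$\|yF\|\ \ge\ \big\|\min(|y|,R)\,F\big\|\ \ge\ \frac R{\sqrt3}\|\tilde F\|-R\|F-\tilde F\|\ \ge\ 0.47\,R\sqrt S .$$

Thus $\|yF\|^2\ge0.055\,\Lambda S$, which contradicts (12). Hence $S=0$. $\square$

## A.4 Proof of Lemma 4 (confinement)

Let $\mathcal T=\frac2{d-1}\Delta_{\mathbb S}-x\cdot\nabla$, acting in $x$. Put $R=|x|>0$, $r=|x-y|$ and $p=x\cdot y$.

**A pointwise bound.** Direct differentiation gives

$$-x\cdot\nabla k(x-y)=h(r)(R^2-p),$$

$$\Delta_{\mathbb S}k(x-y)=-(d-1)p\,h(r)-\frac{h'(r)}r\big(R^2|y|^2-p^2\big).$$

The last bracket is the squared area of the parallelogram spanned by $y$ and $x-y$, so it is at most $|y|^2r^2$. By Lemma 5(ii),

$$\mathcal Tk(x-y)\le h(r)\Big(R^2-3p+\frac{6|y|^2}{d-1}\Big).$$

Convexity of $s\mapsto s^{3/2}$ gives $r^3/R\ge R^2+\frac32(r^2-R^2)=R^2-3p+\frac32|y|^2$. Since $d\ge8$, we obtain $\mathcal Tk(x-y)\le h(r)(r^3/R-|y|^2/2)$. This extends to $r=0$ by continuity. Now use $r^3h\le c_d$, and $r\le2R$ when $|y|\le R$:

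$$\mathcal Tk(x-y)\le\frac{c_d}R\Big(1-\frac{|y|^2}{16R^2}\mathbf 1_{\{|y|\le R\}}\Big). \tag{13}$$

For the target, Lemma 5(ii) gives

$$\mathcal T(k*\gamma)(x)=\frac1R\Big(\frac R{\sqrt2}\Big)^3h\Big(\frac R{\sqrt2}\Big)\ge\frac{c_d}R\Big(1-\frac{3d}{R^2}\Big). \tag{14}$$

**The outermost embedding.** By symmetry it suffices to bound $M=\mathbb E|X_1|^2$, and we may assume $M>0$. Choose $i$ to maximize $|x_{i1}|$, and write $x=x_{i1}$, $x'=x_{i2}$ and $R=|x|$. As a function of this pair, $N$ times the objective is, up to a constant,

$$U_1(x)+U_2(x')+\frac\alpha{4d}|x-x'|^2+Nw(x)+Nw(x'),$$

where $U_v=\frac1N\sum_{j\ne i}k(\cdot-x_{jv})-k*\gamma$. Sum (13) over the $N-1$ other points and subtract (14). This gives

$$\mathcal TU_1(x)\le\frac{c_d}{R^3}\Big(3d-\frac{R^2}N-\frac1{16N}\sum_{j\ne i}|x_{j1}|^2\Big)\le\frac{c_d}{R^3}\Big(3d-\frac M{16}\Big).$$

In the same way, $\mathcal TU_2(x')\le3dc_d/|x'|^3$ when $x'\ne0$. Also $\mathcal Tw\le0$.

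At a second-order stationary point, a sum of squares of vector fields plus a drift, applied to the objective, is nonnegative. We distinguish two cases.

- *$|x'|\le R/3$.* Apply $\mathcal T$ in $x$ alone. Since $\mathcal T|x-x'|^2=6x\cdot x'-2R^2\le0$, we get $\mathcal TU_1(x)\ge0$. Hence $M\le48d$.
- *$|x'|>R/3$.* Apply the same operator, with each rotation and the dilation acting on $x$ and $x'$ simultaneously. It maps $|x-x'|^2$ to $-2|x-x'|^2$, so $\mathcal TU_1(x)+\mathcal TU_2(x')\ge0$. Hence $M\le16(3+81)d=1344\,d$. $\square$

## A.5 Proof of Theorem 2 (batch landscape)

Lemmas 2 and 4 give $S^\perp\le C/N$. Write $V_v=\bar V_v+V_v^\perp$, where $\bar V_v$ is the potential of $\bar\rho_v$. Let $\bar Q_{\mathcal A}$, $\bar Q_{\mathcal B}$ and $\bar D$ be the quantities of Proposition 1 for $\bar\rho_1,\bar\rho_2$. Their integrands are radial, so they may equally be integrated against $\rho_v$.

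Put $u_i=1+(|x_{i1}|^2+|x_{i2}|^2)/d$. By Lemma 4, the mean of $u_i$ is at most $C$. By Lemma 5(i),

$$|\mathcal AV_v^\perp(x_{iv})|\le Cu_i^{1/2}N^{-1/2},\qquad|\mathcal BV_v^\perp(x_{iv})|\le Cd\,u_i^{3/2}N^{-1/2}.$$

Lemma 1 for $\mathcal A$, together with (6), gives

$$\alpha I-CN^{-1/2}\le\bar Q_{\mathcal A}\le\bar S/2. \tag{15}$$

Lemma 1 for $\mathcal B$ gives $\operatorname{av}_v\mathcal B\bar V_v(x_{iv})\ge-Cd\,u_i^{3/2}N^{-1/2}$. By Lemma 5(iii), the same quantity is also at least $-Cd$. Since $\min(1,s)\le s^{2/3}$, it is at least $-Cd\,u_iN^{-1/3}$. Averaging over $i$,

$$\bar Q_{\mathcal B}\ge-CdN^{-1/3}. \tag{16}$$

Suppose that $\bar S\ge C_1N^{-1/3}$, for a sufficiently large absolute constant $C_1$. Then (15) and (16) give the first two hypotheses of Proposition 1. We also have $S\le2\bar S$, $\alpha I\le\bar S$ and $S^\perp\le\bar S^{3/2}$. Lemma 3 gives $D\le1.6\,\bar S^{3/2}$, so

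$$\bar D\le2D+2S^\perp/d\le3.5\,\bar S^{3/2}. \tag{17}$$

Proposition 1 now gives $\bar S=0$, a contradiction.

Hence $\bar S<C_1N^{-1/3}$. With (15), this gives $\mathcal L_\alpha=\bar S+S^\perp+\alpha I\le CN^{-1/3}$. Exact alignment follows from Lemma 3. $\square$

## A.6 Proof of Corollary 1 (global convergence)

*Part 1.* The function $G$ is coercive and decreases along the iterates, so they are bounded. It is the sum of a real-analytic and a semialgebraic function, so it has the Kurdyka–Łojasiewicz property (Kurdyka, 1998). For such functions, bounded gradient descent sequences with step size below $1/\ell$ converge to a critical point (Attouch et al., 2013).

For a $C^2$ function and the same step sizes, the initializations that converge to a critical point with a negative Hessian eigenvalue form a null set (Lee et al., 2019). So for almost every initialization, the limit is second-order stationary for $G$. By Lemma 4, all its embeddings satisfy $|x_{iv}|^2\le1344Nd<R_0^2$. The penalty therefore vanishes near the limit, and Theorem 2 applies.

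*Part 2.* Jin et al. (2017) prove the following. Let $G\ge0$ have an $\ell$-Lipschitz gradient and an $\ell'$-Lipschitz Hessian, and let $\epsilon\le\ell^2/\ell'$. With probability at least $1-\eta$, perturbed gradient descent returns a point with $|\nabla G|\le\epsilon$ and $\nabla^2G\succeq-\sqrt{\ell'\epsilon}$. It uses $O(\ell G(x^0)/\epsilon^2)$ steps, up to a factor polylogarithmic in the parameters, the dimension and $1/\eta$.

It therefore suffices to prove the conclusion at every point with

$$|\nabla G|\le\varepsilon,\qquad\nabla^2G\succeq-\varepsilon,\qquad\varepsilon=(Nd)^{-C_0},$$

for a large absolute constant $C_0$.

*Boundedness.* Consider an embedding of largest norm $R$, and suppose $R\ge2R_0$. Its radial derivative is at least $0.8R$ for the penalty, at least $0$ for the alignment term, and at least $-1$ for SIGReg. This contradicts $|\nabla G|\le\varepsilon$. So all norms are below $2R_0$.

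*Lemmas 1, 2 and 4.* Each test in their proofs evaluates the gradient once and the Hessian at most $d^2$ times, on vectors of norm polynomial in $Nd$. The resulting inequalities hold with an additive error of at most $(Nd)^C\varepsilon$. Choose $C_0$ so that this is below both $1/N$ and $dc_d/(2R_0)^3$.

The proof of Lemma 4 then gives $\mathbb E|X_v|^2\le1360\,d$, so the penalty vanishes near the point. The bound $S^\perp\le C/N$ and inequalities (15) and (16) hold with larger absolute constants.

*Lemma 3.* Equations (2) hold up to an error $N\varepsilon$. Inequality (5) becomes

$$(2\kappa-\mu)\mathbb E|Y|^2\le2N\varepsilon(\mathbb E|Y|^2)^{1/2}.$$

If $\kappa>\mu$, this gives $\sqrt D\le3N\varepsilon$. Otherwise $\alpha\le9\sqrt S$, and $\sqrt D\le(\frac9d\sqrt S\,\alpha I)^{1/2}+N\varepsilon$. For large $C_0$, (17) therefore holds with $4$ in place of $3.5$. The rest of the proof of Theorem 2 is unchanged. $\square$

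## A.7 Proof of Theorem 3 (SG landscape)

Define

$$\psi_c(\omega)=\mathbb E_Re^{iR\omega\cdot c},\qquad\delta=\frac1N\sum_i\psi_{c_i}-e^{-t^2/2},\qquad W(c)=\operatorname{Re}\mathbb E[\overline\delta\,\psi_c].$$

Move pair $i$ along a smooth curve with centroid $c(\varepsilon)$. Since $\mathbb ER^2=d$, at $\varepsilon=0$ we have

$$\frac N2\frac{d^2\mathcal J}{d\varepsilon^2}=\frac{d^2}{d\varepsilon^2}W(c(\varepsilon))+\frac1N\mathbb E|\partial_\varepsilon\psi_{c(\varepsilon)}|^2\le\frac{d^2}{d\varepsilon^2}W(c(\varepsilon))+\frac{|c'(0)|^2}N. \tag{18}$$

Split $\delta=\delta^{\rm rad}+\delta^\perp$ by averaging over $a$, and split $W$ and $\mathcal J$ accordingly.

Rotating a pair preserves $\mathcal I$. Sum (18) over the infinitesimal rotations, average over $i$, and argue as in (4). This gives $0\le-(d-1)\mathcal J^\perp+(d-1)/N$, so $\mathcal J^\perp\le1/N$.

Since $Ra\sim\gamma$, we have $\mathbb E_a\psi_c(ta)=e^{-t^2|c|^2/2}$, as in Zhao et al. (2026). The mean value theorem gives

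$$\tfrac12t^2e^{-t^2/2}\,\mathcal I\le\delta^{\rm rad}(t)\le\tfrac12t^2\,\mathcal I .$$

Therefore $\mathcal J_\alpha\le1/N+\frac34\mathcal I^2+\alpha\mathcal I$. If $\mathcal I=0$, we are done.

Otherwise some pair has $q=\frac12(x_{i1}-x_{i2})\ne0$. Since $d\ge3$, there is a unit vector $e$ orthogonal to $c_i$ and $q$. The two points

$$c_i+\varepsilon e\pm\sqrt{|q|^2-\varepsilon^2}\;\frac q{|q|}$$

stay on the sphere, and their centroid is $c_i+\varepsilon e$. Along this curve, at $\varepsilon=0$,

$$(W^{\rm rad})''=-\mathbb E\big[t^2\delta^{\rm rad}e^{-t^2|c_i|^2/2}\big]\le-\frac{\mathcal I}2\,\mathbb E[t^4e^{-t^2}]=-\frac{\mathcal I}{6\sqrt3}.$$

Cauchy–Schwarz gives $|(W^\perp)''|\le3\sqrt{\mathcal J^\perp}$, and $\frac N2\mathcal I''=-1$. Second-order stationarity and (18) now give

$$\alpha+\frac{\mathcal I}{6\sqrt3}\le\frac4{\sqrt N}.$$

Both $\mathcal I^2$ and $\alpha\mathcal I$ are thus at most $C/N$. $\square$
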